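# The Communication Cost of Robustness in Heterogeneous Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication is needed to optimize the robust federated objective of Hwang and Hong in the tabular setting, where each of $K$ agents knows its own transition kernel. Let $H$ be the effective horizon, $\kappa\le 1/2$ the heterogeneity, and $\omega\le 1/2$ the robustness level. In each round, each agent sends $B$ bits per state-action pair. We prove that every protocol needs, in the worst case,
$$\tilde\Omega\Big(\min\Big\{\kappa\omega H,\ \big(\kappa^2\omega H^2/(KB)\big)^{1/3}\Big\}\Big)$$
rounds to reach absolute accuracy $1/100$. For fixed $K$ and $\kappa\omega^2HB\ge1$, we match this bound up to logarithmic factors. The matching protocol uses shared randomness and unlimited local computation, and it exchanges sampled transitions. For fixed $K,B,\kappa,\omega>0$, the $O(H^3)$ round guarantee of FedRQ can therefore be improved to $H^{2/3}$, up to logarithms, and no further. Robustness can also raise the cost exponentially. For fixed $K,B,\omega$ and $\kappa=H^{-1/2}$, on instances of size polynomial in $H$, the robust objective takes $\tilde\Theta(H^{1/3})$ rounds, whereas the non-robust objective takes polylogarithmically many.

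**Index Terms.** Federated reinforcement learning, robust reinforcement learning, communication complexity.

## 1 Introduction

Federated Reinforcement Learning (FRL) lets several agents learn one policy by exchanging messages through a server. When their environments differ, no agent can compute the global policy alone, and the number of exchanges becomes a main cost of learning.

For FRL with Environment Heterogeneity (FRL-EH), QAvg [2] solves the Markov Decision Process (MDP) with the averaged transition kernel. Hwang and Hong [1] instead optimize the worst case over a *covering set*, in which an adversary may redirect each transition, with probability $\omega$, to a neighboring state. Their algorithm, FedRQ, has the same convergence bound as QAvg. This suggests that robustness costs no extra communication. We show that it does, and we determine the cost for long horizons and a fixed number of agents.

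### 1.1 Related Works

Wang, Yang and Su [5] prove that federated Q-learning with synchronization period $E$ has error $\Omega(EH/T)$ after $T$ steps, for a range of step sizes. Salgia and Chi [6] prove a round lower bound for a class of sample-based Q-learning algorithms in a common environment. Both results restrict the algorithm. The bounds of Shihab [7] arise from distances in a network of machines. Ours allows arbitrary messages, and every agent hears every message.

The neighboring-state uncertainty set was introduced in [3] as a refinement of the contamination set of [4]. Games have been embedded in robust MDPs with other uncertainty sets in order to study computation [8], [9].

Our lower bound belongs to the pointer-chasing tradition [10], [11]. The lookup problem we use resembles alternating extraction [12]. We analyze it with the density-restoring partition of [13], which was applied to pointer chasing in [14]. Hadamard encodings of data in edge weights appear in [15].

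Our protocol corrects an approximate model with exact backups, as in [16]. It uses monotone iterates [17], a monotone variance bonus [18], a leave-one-out argument [19], randomly shifted rounding [21], and correlated sampling [22]. The closest algorithm is that of [20], which reuses samples across short-horizon subproblems of an ordinary MDP. It takes about $h^2$ samples per pair for subproblems of horizon $h$. We need about $h+\omega h^2$, which is what makes the dependence on $\omega$ match the lower bound.

### 1.2 Contribution

- We prove the lower bound stated in the abstract for all randomized protocols, whether they output a Q function or a policy (Theorem 1). The hard instances have three actions and polynomially many states, and they satisfy the common-support assumption of [1].
- We give a protocol with $\tilde O\big(1+\kappa\sqrt{H/B}+(\kappa^2\omega H^2/B)^{1/3}\big)$ rounds (Theorem 2). For fixed $K$, $\kappa,\omega\le1/2$ and $\kappa\omega^2HB\ge1$, this is optimal up to logarithms.
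- We show that the cost is specific to the covering set of [1]. In the regimes of Section 5, it falls both when the adversary is removed and when the adversary may move to every state.

### 1.3 Outline

Section 2 recalls the robust objective. Section 3 proves the lower bound, and Section 4 gives the protocol. Section 5 compares covering sets, and Section 6 concludes.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $\log=\log_2$, and $\|\cdot\|$ for the maximum norm.

### 2.1 Robust FRL-EH

Agent $k\in[K]$ has a finite MDP $\langle\mathcal S,\mathcal A,P_k,r,\gamma\rangle$ with rewards in $[0,1]$. Put $H=1/(1-\gamma)$ and $\bar P=\frac1K\sum_kP_k$. The instance is **$\kappa$-heterogeneous** if
$$P_k(s'|s,a)\ge(1-\kappa)\bar P(s'|s,a)\qquad\text{for all }k,s,a,s'.$$
We assume $0<\kappa\le1/2$. All kernels then have the same support, so every agent knows the neighboring sets $\mathcal N^s=\{s':\sum_a\bar P(s'|s,a)>0\}$.

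The covering set $\mathcal P_\omega$ consists of the kernels whose rows are $(1-\omega)\bar P(\cdot|s,a)+\omega q_{s,a}$, where $q_{s,a}$ is any distribution on $\mathcal N^s$. It contains every $P_k$ when $\omega\ge\kappa$. Define $\mathsf MV(s)=\min_{s'\in\mathcal N^s}V(s')$ and
$$\mathcal TV(s)=\max_a\big\{r(s,a)+\gamma(1-\omega)\bar PV(s,a)+\gamma\omega\,\mathsf MV(s)\big\}.\tag{1}$$
The optimal worst-case value $V_R^\star$ is the unique fixed point of $\mathcal T$, and $Q_R^\star$ is the expression in braces at $V_R^\star$ [3], [23]. A stationary policy is $\varepsilon$-optimal if its worst-case value is within $\varepsilon$ of $V_R^\star$ at every state.

We use the following *comparison principle*. If $F$ is a monotone contraction and $FV\le V$, then its fixed point is at most $V$. The same holds with both inequalities reversed.

### 2.2 The Baseline Algorithm: FedRQ

In FedRQ, each agent takes $E$ damped steps of the Q-function form of (1), using $P_k$ in place of $\bar P$. The server then averages the tables.

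**Remark 1** (Rounds used by FedRQ). Theorem 1 of [1] states an error bound of $16\gamma(E-1)H^3/(t+E)$ after $t$ steps. This amounts to $O(H^3/\varepsilon)$ rounds, with one table per agent in each. Averaging after every undamped step is value iteration, which takes $O(H\log(H/\varepsilon))$ rounds.

## 3 Main Idea

A transition row can store $n$ bits in small perturbations of its entries. Reading one bit requires detecting a probability difference of about $\kappa\sqrt{\omega/n}$. We use the adversary to build a loop that amplifies this difference, so that the Bellman equation performs about $H\kappa\sqrt{\omega/n}$ successive reads. The reads alternate between two groups of agents. An $R$-round protocol must either follow them one at a time or transmit much of the data, which requires $n\lesssim KBR$. Balancing these quantities gives the exponent $2/3$.

### 3.1 Communication Framework

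The objects $\mathcal S,\mathcal A,r,\gamma,\omega,\kappa,K$ are public. As in tabular FedRQ, agent $k$ knows $P_k$ exactly.

In each round of a **protocol with bandwidth $B\in\mathbb N$**, every agent broadcasts $B|\mathcal S||\mathcal A|$ bits. These may depend in any way on its kernel, on earlier broadcasts, and on shared randomness. At the end, agent 1 produces the output. Every agent can simulate a server that holds no data, so this model includes server-based algorithms. For FedRQ, $B$ is the word length.

### 3.2 The Proposed Hard Instance

Let $K\ge2$, $H\ge2$, $\kappa,\omega\in(0,1/2]$, and $\ell=\log H$. Let $R\ge0$ be an integer with
$$R+1\le\frac{c}{\ell^3}\min\Big\{\kappa\omega H,\ \Big(\frac{\kappa^2\omega H^2}{KB}\Big)^{1/3}\Big\},\tag{2}$$
where $c$ is a small absolute constant. This forces $H\ge1/c$, $1/\omega\le H$, and $KB\le H^2$.

Put $L=2R+1$ and $w=\lceil\log(100L)\rceil$. Let $M,G,b\ge1$ be, in this order, the least powers of two with
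$$M\ge100wL^2,\qquad G\ge2/\omega,\qquad Gb\ge\ell^4KBL.$$
Set $n=Gb$ and $m=Mn^2$. All these integers are $H^{O(1)}$. Finally, set
$$\xi=\frac1{2G+1},\qquad \nu=\frac{\kappa}{4\ell\sqrt b},\qquad \delta=\frac{4(\log n+5)}{\xi\nu H}.$$
Since $b\le1+\omega\ell^4KBL$, condition (2) gives
$$L\Big(\delta+\frac{\ell}{\omega H}\Big)=O\bigg(\frac{\ell^2L}{\kappa\omega H}+\ell^4\sqrt{\frac{KBL^3}{\kappa^2\omega H^2}}\bigg)=O(c).\tag{3}$$

**Lookup problem.** Identify $\Sigma=[m]^w$ with the strings of $d=w\log m$ bits. Alice and Bob each hold $w$ tables, each a map $[m]\to\Sigma$. Bob owns the odd steps and Alice the even steps. Starting from a fixed $z_0\in\Sigma$, define
$$z_t=f_1(z_{t-1,1})\oplus\dots\oplus f_w(z_{t-1,w}),\qquad t\in[L],\tag{4}$$
where $f_1,\dots,f_w$ are the tables of the owner of step $t$. The goal is to find $z_L$.

**Networks.** Define
$$\gamma_1=\frac{\gamma(1-\omega)}{1-\gamma^2\omega},\qquad \gamma_2=\frac{\gamma\omega}{1-\gamma^2(1-\omega)}.$$
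Direct calculation gives
$$0<1-\gamma_1\le 3/H,\qquad 0<1-\gamma_2\le2/(\omega H).\tag{5}$$
A *network* assigns to each node $v$ an equation of one of these types:

- *constant:* $v=0$ or $v=1$;
- *shift:* $v=e+\gamma v'$, where $|e|\le1$;
- *max:* $v=\gamma_1\max(v',v'')$;
- *min:* $v=\gamma_2\min(v',v'')$;
- *chance:* $v$ is $\gamma_1$ times a weighted average of nodes.

Cycles are allowed. The equations define a monotone contraction, so they have a unique solution. Lemma 1 below realizes this solution through (1).

We use max nodes as OR gates and min nodes as AND gates, and we call Boolean nodes *wires*. A bit is carried by two wires, its *rails*, of which the one naming its value is true. Negation swaps the rails, so any Boolean circuit can be simulated with constant overhead.

**Modules.** Split each table into $M$ *modules* of $n^2$ entries. An address within a module is a triple
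$$(i,j,y)\in[n]\times[G]\times\{0,1\}^{\log b}.$$
From the rails of its address, each module computes $3n$ wires:

- $W_{i'}$, for $i'\in[n]$, is true if $i'=i$.
- $W_{j',x,\sigma}$, for $j'\in[G]$, $x\in\{0,1\}^{\log b}$ and $\sigma=\pm1$, is true if $j'=j$ and $\sigma=(-1)^{x\cdot y}$.

Each wire takes $O(\ell)$ gates. We build it as a conjunction that includes an address rail, so it is false when all address rails are false.

**Detectors.** A module has one *detector* for each of the $2d$ rails of its answer. Fix such a rail. Let $\phi(i,j,y)=1$ if this rail is true for the entry at $(i,j,y)$, and let $\phi(i,j,y)=-1$ otherwise. Put
$$\hat\phi(i,j,x)=\sum_y(-1)^{x\cdot y}\phi(i,j,y).$$
For $i\in[n]$, define a distribution $p_i$ on the $3n$ wire indices by
$$p_i(i)=\xi,\qquad p_i(j,x,\sigma)=\frac\xi b\big(1+\sigma\nu\hat\phi(i,j,x)\big),\tag{6}$$
and $p_i(i')=0$ for $i'\ne i$. With $e$ ranging over the wire indices, the detector is
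$$\begin{aligned}
u^+&=\delta+\gamma u,& X_e&=\gamma_2\min(u^+,W_e),& Y_e&=\gamma_1\max(u,X_e),\\
Z_i&=\gamma_1\textstyle\sum_e p_i(e)Y_e,& Z&=\gamma_1^{\log n}\max_iZ_i,& u^-&=-2\xi\delta+\gamma Z,\\
u&=\gamma_1\max(0,u^-).
\end{aligned}\tag{7}$$
Here $Z$ is the root of a complete binary tree of max nodes, and $u$ is the output wire. A detector has $O(n)$ nodes and stores $n^2$ bits.

**Wiring.** The rails of $z_0$ are constants. For each step $t$ and each module of its owner, a *selector* wire tests whether $z_{t-1}$ points into that module. The remaining connections are as follows.

- An address rail of a module is the OR, over steps $t$, of the selector AND the corresponding rail of $z_{t-1}$.
- For each table, an answer rail at step $t$ is the OR, over its modules, of the selector AND the detector output.
- The rails of $z_t$ are computed from the $w$ answers by (4).
- For each bit of $z_L$, a final OR gate joins its two rails.

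Large OR gates are balanced trees. There are $2wM$ modules, and each accounts for $O((n+L)\ell^2)$ nodes. Since $L\le n$, the network has $O(\ell^3Mn)$ nodes.

**Local environments.** Alice controls the first $\lceil K/2\rceil$ agents, and Bob controls the rest. The kernels differ only at the nodes $Z_i$. If the owner of a module controls $K'$ agents, these agents use (6) with $\nu K/K'$ in place of $\nu$. The other agents use $0$ in place of $\nu$. The average is (6), and each kernel depends on only one player's tables.

### 3.3 Theoretical Analysis

**Theorem 1** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $H\ge2$, $\kappa,\omega\in(0,1/2]$, and let $R$ satisfy (2). There are a set of $H^{O(1)}$ states, three actions, and a reward function for which no $R$-round protocol with bandwidth $B$ does either of the following with probability at least $2/3$ on every $\kappa$-heterogeneous instance:*

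1. *output $\hat Q$ with $\|\hat Q-Q_R^\star\|\le1/100$;*
2. *output a $1/100$-optimal policy.*

*Proof.* We use Lemmas 1–3, which follow this proof. Draw all table entries uniformly and independently. Call the tables *good* if every $|\hat\phi|$ is at most $\ell\sqrt b$ and no module is read twice in (4).

By Hoeffding's inequality, the first condition fails with probability at most $H^{O(1)}e^{-\ell^2/2}\le1/100$. Until a module is repeated, each new $z_t$ is uniform given the earlier ones. Hence the second condition fails with probability at most $wL^2/M\le1/100$. A player whose tables violate the first condition uses unperturbed kernels.

Suppose the tables are good. Then $|\nu\hat\phi|\le\kappa/4$, and $K/K'\le3$. On each perturbed entry,
$$|P_k-\bar P|\le\frac{\kappa\xi}{2b},\qquad \bar P\ge\frac{7\xi}{8b}.$$
So the instance is $\kappa$-heterogeneous.

By Lemmas 1 and 2, the true rail of each bit of $z_L$ has robust value at least $1/12$ above the false rail. Thus $\hat Q$ determines $z_L$.

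A policy also determines $z_L$. At a final OR gate, the action leading to the true rail beats the other actions by at least $\gamma(1-\omega)/12\ge1/48$. The worst-case value of $\pi$ at $s$ is at most $\sum_a\pi(a|s)Q_R^\star(s,a)$. A $1/100$-optimal policy therefore takes that action with probability greater than $1/2$.

Alice and Bob now simulate the protocol with two messages per round, Alice speaking first. In message $L=2R+1$, Alice announces her value of $z_L$. They succeed with probability above $0.6$, and we may fix the shared randomness so that this remains true. The total length of their messages is
$$C=3RKB|\mathcal S|+d=O(\ell^3KBL\cdot Mn)=O(m/\ell).$$
Also $(w+2)L=O(m/\ell)$. Lemma 3 bounds their success probability by $1/100+O(1/\ell)$. Since $\ell\ge\log(1/c)$, this is a contradiction for small $c$. ∎

**Lemma 1** (Realizing a network). *Suppose the solution of a network lies in $[-1,2]$. There is an MDP with three actions and at most two states per node in which $V_R^\star=v/6+H/2$ at each node $v$. Its only random transitions are those of the chance nodes, and its rewards do not depend on their weights.*

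*Proof.* First allow rewards in $[-3,3]$ that depend only on the state. A constant $v$ becomes an absorbing state with reward $(1-\gamma)v$. A shift node has reward $e$ and the single successor $v'$.

Give each max or chance node $v$ a *guard* state with reward $-3$ and the single successor $v$. Two actions at $v$ lead to its inputs, or follow its weights, and the third leads to the guard. The reward at $v$ is $3\gamma\omega$. Assign the guard the value $-3+\gamma v\le-1$, which makes it a lowest neighbor. For a max node, (1) reads
$$v=3\gamma\omega+\gamma(1-\omega)\max(v',v'')+\gamma\omega(-3+\gamma v).$$
This is the equation $v=\gamma_1\max(v',v'')$. The calculation for a chance node is the same.

Give each min node a guard with reward $+3$ and value $3+\gamma v\ge2$, which makes it a highest neighbor. The three actions lead to $v'$, $v''$ and the guard. With reward $-3\gamma(1-\omega)$ at $v$, (1) reads
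$$v=\gamma^2(1-\omega)v+\gamma\omega\min(v',v'').$$
This is the equation $v=\gamma_2\min(v',v'')$.

The assigned values thus form the fixed point of (1). Replacing $r$ by $(r+3)/6$ completes the proof. ∎

**Lemma 2** (The network computes $z_L$). *For good tables, the solution lies in $[-1,2]$. The false rails of $z_L$ have value $0$, and its true rails have value at least $1/2$.*

*Proof.* By (3), $\delta\le1$. For an upper comparison, assign $1+\delta$ to each $u^+$ and $1$ to all other nodes. For a lower comparison, assign $-2\xi\delta$ to each $u^-$ and $0$ to all other nodes. This proves the first claim. It also shows that all nodes other than $u^\pm$ lie in $[0,1]$.

Label each wire true or false according to the computation (4). The address rails and detectors of unread modules are false. Since no module is read twice, the labels agree with every gate.

Consider a detector in a module read at $(i,j,y)$. We have $\sum_x(-1)^{x\cdot y}\hat\phi(i',j,x)=b\,\phi(i',j,y)$. Hence the mass that $p_{i'}$ puts on true wires is
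$$\xi\big(\mathbf 1[i'=i]+1+\nu\phi(i',j,y)\big).\tag{8}$$
In a false detector, this is at most $2\xi$ for every $i'$. In an unread module, the mass is zero. In a true detector, the mass for $i'=i$ is $p=\xi(2+\nu)\le\omega$.

*False wires.* Assign $1$ to true wires and $0$ to false wires. Inside a true detector, use the upper assignment above. Inside a false detector, assign
$$u^+=\delta,\qquad X_e=Y_e=\delta\,\mathbf 1[W_e\text{ is true}],\qquad u^-=0,$$
and give the value $2\xi\delta$ to every $Z_i$ and every tree node. By (8), the right side of each equation is at most the assigned value. By comparison, all false wires have value $0$.

*True wires.* By (5), a true AND gate is at most $3/(\omega H)$ below its smaller input. A true OR gate is at most $3/(\omega H)$ below any true input.

Suppose the true inputs of a true detector are all at least $T\le1$. We claim that $u\ge T-\delta$. If not, then $u^+\le T$, and every true $W_e$ gives
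$$X_e=\gamma_2(\delta+\gamma u)\ge u+\delta-\frac3{\omega H}.$$
Since $p\le\omega$,
$$\sum_ep_i(e)\max(u,X_e)\ge u+p\delta-\frac3H.$$
From this quantity to $u$, the equations (7) apply $\log n+4$ discount factors and subtract $2\xi\delta$. Each factor loses at most $3/H$. Therefore
$$u\ge u+\xi\nu\delta-\frac{3(\log n+5)}H>u,$$
which is a contradiction.

The true rails of $z_t$ are derived from those of $z_{t-1}$ through $O(\ell)$ levels of gates and one level of detectors. By induction on $t$ and (3), the true rails of $z_L$ are at least $1-O(c)\ge1/2$. ∎

**Lemma 3** (Alternating lookups). *Let $m\ge8$, and let the tables be uniform. Consider a deterministic protocol with $L$ messages of fixed lengths totaling $C$, in which message $t$ is sent by the player who does not own step $t$. Any function of the transcript equals $z_L$ with probability at most*
$$L4^{-w}+8\big(C+(w+2)L\big)/m.$$

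*Proof.* We reveal information so that the inputs remain uniform on a product set $\mathcal X\times\mathcal Y$. Some table entries are *fixed*, meaning that their values have been revealed. The others are *free*. A player's set is *dense* if every assignment to any $k$ of its free entries has probability at most $(2/|\Sigma|)^k$.

Stage $t$ has three parts.

1. The speaker sends message $t$.
2. Partition the speaker's set, say $\mathcal X$, as follows. In the remainder $\mathcal X'$, choose a maximal set $J$ of free entries that has an assignment of probability at least $(2/|\Sigma|)^{|J|}$. The empty set qualifies. Remove the inputs with that assignment as one part, and repeat. Then reveal the part containing the input and fix its entries $J$. By maximality, this part is dense.
3. The owner of step $t$ reveals and fixes the $w$ entries read at that step.

Define the potential
$$D=(\text{number of free entries})\log|\Sigma|-\log|\mathcal X\times\mathcal Y|.$$
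It starts at zero and is never negative. In expectation, part 1 raises $D$ by at most the message length, and part 3 does not raise it. Part 2 changes $D$ by at most $\log(|\mathcal X|/|\mathcal X'|)-|J|$. The expectation of the first term is at most $\int_0^1\log(1/x)\,dx<2$.

Thus at most $C+(w+2)L$ entries are fixed in expectation. By Markov's inequality, more than $m/8$ entries are fixed with probability at most $8(C+(w+2)L)/m$.

Call stage $t$ *live* if one of the entries read at step $t$ is free when the stage begins. Stage 1 is live. Just before part 3, the owner's set is dense, because it has not changed since its last partition (or since the start). If the stage is live, each value of $z_t$ therefore has conditional probability at most $2^w/|\Sigma|=(2/m)^w$.

If at most $m/8$ entries are fixed, then at most $(m/8)^w$ values of $z_t$ point only to fixed entries of the other player. The next stage then fails to be live with conditional probability at most $4^{-w}$. In stage $L$, the output is determined before part 3. If that stage is live, the output is correct with conditional probability at most $(2/m)^w\le4^{-w}$. A union bound completes the proof. ∎

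## 4 A Matching Protocol

Agent 1 first obtains an empirical model of $\bar P$. This is cheap because the kernels are close. It then uses the model to solve a sequence of problems with shorter horizons, while exact backups from all agents correct the model's error.

### 4.1 The Proposed Protocol

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $p\in(0,1)$. Set
$$\rho=1+\kappa\sqrt{H/B}+(\kappa^2\omega H^2/B)^{1/3},\qquad \theta=\frac{\rho}{\rho+H},$$
$$\alpha=\gamma(1-\theta),\qquad\lambda=1-\alpha=\frac{\rho+1}{\rho+H},\qquad\eta=\frac{\lambda}{32(\lambda+\omega)}.$$
For $U\in[0,H]^{\mathcal S}$, the map $F_UV=(1-\theta)\mathcal TV+\theta U$ is a monotone $\alpha$-contraction. Denote its fixed point by $\Pi(U)\in[0,H]^{\mathcal S}$. The remaining parameters are
$$J=\Big\lceil(\rho+1)\ln\frac{4H}\varepsilon\Big\rceil,\qquad \mu=\frac{\varepsilon}{4(\rho+1)},\qquad I=\Big\lceil\log\frac{6J|\mathcal S|H}{p\mu}\Big\rceil,$$
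$$\iota=\ln\frac{1800IJ|\mathcal S||\mathcal A|}{\lambda p},\qquad N_0=\frac{384\,\iota}{\eta\lambda}.$$

**Sample transfer.** Agent 1 obtains $I$ independent batches. For each $(s,a)$, a batch contains $\lceil N_0/K\rceil$ independent samples from each $P_k(\cdot|s,a)$.

**Refinement.** The inputs are $U$, a vector $V$, a radius $\Delta$, and a batch with pooled empirical kernel $\hat P$. Put $\zeta=\lambda\Delta/64$ and $\beta=\eta/(2\Delta)$.

Agent 1 broadcasts $V$. Each agent returns $P_kV$, rounded up to multiples of $\zeta$. The average $Y$ of the replies satisfies $\bar PV\le Y\le\bar PV+\zeta$. For each $(s,a)$, define
$$\Phi(f)=\hat Pf+\beta\operatorname{Var}_{\hat P}(f),$$
$$\hat Q_W(s,a)=(1-\theta)r(s,a)+\theta U(s)+\alpha(1-\omega)\big[Y+\Phi(W-V)+3\zeta\big]+\alpha\omega\,\mathsf MW(s).$$
Let $\hat FW(s)$ be $\max_a\hat Q_W(s,a)$, clipped to $[V(s)-\Delta,V(s)+\Delta]$.

For $\|f\|\le\Delta$, the partial derivatives of $\Phi$ are $\hat P(s')[1+2\beta(f(s')-\hat Pf)]$. They are nonnegative and sum to one. Hence $\Phi$ is monotone and 1-Lipschitz, and $\hat F$ is a monotone $\alpha$-contraction on the box $\|W-V\|\le\Delta$.

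Agent 1 computes the fixed point $\tilde V$ of $\hat F$. It returns $V'$, obtained by rounding $\tilde V+\Delta/8$ up to multiples of $\lambda\Delta/8$.

**Global update.** Start from $U_0=0$. For $j\in[J]$, set $V=H\mathbf 1$ and perform $I$ refinements with $U=U_{j-1}$. Refinement $i$ uses batch $i$ and radius $2^{1-i}H$. Round the result down to a grid of spacing $\mu$ with a fresh uniform offset, and clip it to $[0,H]$. This is $U_j$. The same batches serve for every $j$.

Finally, one more exchange evaluates the braces in (1) at $U_J$ to within $\varepsilon/2$. This gives the output $\hat Q$.

### 4.2 Theoretical Analysis

**Theorem 2** (Upper bound). *Let $\kappa\in(0,1/2]$ and $\omega\in[0,1)$. On every $\kappa$-heterogeneous instance, the protocol satisfies $\|\hat Q-Q_R^\star\|\le\varepsilon$ with probability at least $1-p$. With bandwidth $B$, it uses*
$$\tilde O\Big(1+\kappa\sqrt{H/B}+(\kappa^2\omega H^2/B)^{1/3}\Big)$$
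*rounds, where $\tilde O$ hides powers of $\log(2|\mathcal S||\mathcal A|KH/(\varepsilon p))$. The same bound holds for finding an $\varepsilon$-optimal policy.*

*Proof.* We use Lemmas 4 and 5, which follow this proof.

*Accuracy.* Define an ideal sequence $U_j^\circ$ with the same offsets, by rounding and clipping the exact vector $\Pi(U_{j-1}^\circ)$. This sequence is independent of the samples. The map $\Pi$ fixes $V_R^\star$ and has Lipschitz constant $\theta/\lambda=\rho/(\rho+1)$. Hence
$$\|U_J^\circ-V_R^\star\|\le He^{-J/(\rho+1)}+(\rho+1)\mu\le\varepsilon/2.$$

Run the refinements on each ideal input. The vector $H\mathbf 1$ meets the hypotheses of Lemma 4 with $\Delta=H$, and the input of refinement $i$ is independent of batch $i$. Except with probability $p/3$, every run therefore ends within $2^{-I}H$ of $\Pi(U_{j-1}^\circ)$.

The probability that some coordinate of some $\Pi(U_{j-1}^\circ)$ is this close to its grid is at most $2J|\mathcal S|2^{-I}H/\mu\le p/3$. Outside these two events, induction gives $U_j=U_j^\circ$ for all $j$. We allow the remaining probability $p/3$ for errors in the sample transfer.

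For a policy, run the protocol with accuracy $\varepsilon/(2H)$ and act greedily. Each chosen action is within $\varepsilon/H$ of optimal for $Q_R^\star$. By contraction, the policy is $\varepsilon$-optimal.

*Communication.* A refinement exchanges $\tilde O(1)$ bits per pair per agent. All refinements together take $\tilde O(\rho)$ rounds.

For the transfer, fix $(s,a)$ and write $P_k=(1-\kappa)\bar P+\kappa q_k$. The $q_k$ are distributions with average $\bar P$, so $q_k\le K\bar P$. Also $P_1\ge\bar P/2$. Thus
$$\sum_{s'}\frac{P_k^2}{P_1}-1=\sum_{s'}\frac{\kappa^2(q_k-q_1)^2}{P_1}\le2K\kappa^2\sum_{s'}(q_k+q_1)=4K\kappa^2.$$
For each batch, agent $k$ sends one sample directly. It sends the rest, at most $N_0/K$ samples, by applying Lemma 5 to the product distributions. Since $(1+4K\kappa^2)^{N_0/K}\le2^{6\kappa^2N_0}$, this costs $6\kappa^2N_0+\tilde O(1)$ bits per pair.

As $\rho\le3H$, we have $1/\lambda=O(H/\rho)$, and so $N_0=\tilde O(H/\rho+\omega H^2/\rho^2)$. The number of rounds for the transfer is
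$$\tilde O\Big(1+\frac{\kappa^2H}{B\rho}+\frac{\kappa^2\omega H^2}{B\rho^2}\Big)=\tilde O(\rho).\qquad∎$$

**Lemma 4** (Refinement halves the error). *Let $U$ and $V$ be independent of the batch, with $F_UV\le V$ and $\|V-\Pi(U)\|\le\Delta$. With probability at least $1-p/(3IJ)$,*
$$F_UV'\le V'\quad\text{and}\quad\|V'-\Pi(U)\|\le\Delta/2.$$

*Proof.* Write $F=F_U$, $V^F=\Pi(U)$, and $e=V-V^F$. By comparison, $0\le e\le\Delta$.

*Step 1: a fixed function.* Fix a pair $(s,a)$ and a vector $f$ with $\|f\|\le\Delta$. Let $v=\operatorname{Var}_{\bar P}(f)$ and $D=2\Delta$, and let $N\ge N_0$ be the number of samples. The average variance of the samples is at most their variance under the mixture $\bar P$. Two applications of Bernstein's inequality give, with probability at least $1-4e^{-\iota}$,
$$|\hat Pf-\bar Pf|\le\sqrt{\frac{2v\iota}N}+\frac{D\iota}N,\qquad \big|\hat P(f-\bar Pf)^2-v\big|\le\frac v2+\frac{2D^2\iota}N.$$
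Since $v\le D^2/4$ and $\iota\le N$, the first bound gives $(\hat Pf-\bar Pf)^2\le3D^2\iota/N$. Hence
$$|\operatorname{Var}_{\hat P}(f)-v|\le v/2+5D^2\iota/N.$$
Now use $\sqrt{2v\iota/N}\le\beta v/2+\iota/(\beta N)$, together with $\beta D\le1/2$ and $3\iota/(\beta N)\le\zeta$. We obtain
$$-\zeta\le\Phi(f)-\bar Pf\le2\beta\operatorname{Var}_{\bar P}(f)+\zeta.\tag{9}$$

*Step 2: the data-dependent function.* Let $W^u$ be the fixed point of $\hat F$ when the entry $\hat Q_W(s,a)$ is replaced by a constant $u$. This vector is independent of the samples at $(s,a)$. It is 1-Lipschitz in $u$, because
$$\|W^u-W^{u'}\|\le\max\{|u-u'|,\ \alpha\|W^u-W^{u'}\|\}.$$
Moreover, $\tilde V=W^u$ when $u$ is $\hat Q_{\tilde V}(s,a)$ clipped to $[V(s)-\Delta,V(s)+\Delta]$. Apply (9) to $W^u-V$ on a $\zeta$-net of this interval, which has at most $130/\lambda$ points. This yields
$$\Phi(\tilde V-V)\ge\bar P(\tilde V-V)-3\zeta.\tag{10}$$
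We use (9) for one more function in Step 3. Over all pairs, the failure probability is at most $600|\mathcal S||\mathcal A|e^{-\iota}/\lambda=p/(3IJ)$.

*Step 3: an upper bound on $\tilde V$.* On $[0,\Delta]$, define
$$\psi(x)=\frac\Delta4-\frac\eta\Delta(\Delta-x)^2,$$
and put $W=V^F+\psi(e)$. We have $0\le\psi'\le2\eta\le1$ and $\psi\ge7\Delta/32$. So $W-V=\psi(e)-e$ lies in $[-3\Delta/4,\Delta/4]$ and is a 1-Lipschitz function of $e$. In particular, its variance is at most that of $e$.

Fix $(s,a)$. Let $g\ge0$ be the amount by which action $a$ falls short of the maximum in $FV^F(s)$. From $FV\le V$ and $\mathsf MV\ge\mathsf MV^F$, we get $e(s)+g\ge\alpha(1-\omega)\bar Pe$. Therefore
$$\bar Pe-e(s)\le g+(\lambda+\omega)\Delta.$$
Since $\psi$ is quadratic and $\eta/\Delta=2\beta$,
$$\bar P\psi(e)+2\beta\operatorname{Var}_{\bar P}(e)=\psi(\bar Pe)\le\psi(e(s))+2\eta\big[g+(\lambda+\omega)\Delta\big].$$
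Also $\mathsf MW(s)\le\mathsf MV^F(s)+\psi(e(s))+\eta\Delta$. Combining these bounds with (9) for $f=W-V$ gives
$$\begin{aligned}
\hat Q_W(s,a)&\le V^F(s)-(1-2\eta)g+\alpha\psi(e(s))+3\eta(\lambda+\omega)\Delta+5\zeta\\
&\le W(s)+\lambda\Delta\Big(-\frac7{32}+\frac3{32}+\frac5{64}\Big)\le W(s).
\end{aligned}$$
Thus $\hat FW\le W$, and comparison gives $\tilde V\le W\le V^F+\Delta/4$.

*Step 4: the output.* By Step 3, the upper clipping is inactive at $\tilde V$. With (10), this gives $\tilde V\ge\max_a\hat Q_{\tilde V}\ge F\tilde V$. Hence
$$FV'\le F\tilde V+\alpha(1+\lambda)\Delta/8\le\tilde V+\Delta/8\le V'.$$
Finally, $V^F\le V'\le\tilde V+\Delta/4\le V^F+\Delta/2$. ∎

**Lemma 5** (Sample transfer, after [22]). *A sender knows a distribution $P$ on a finite set $\Omega$, and a receiver knows a distribution $P'$. Suppose $\sum P^2/P'\le2^a$ for a public number $a$. For any $t\ge3$, using shared randomness and $\lceil a+3\log t\rceil$ bits, the sender can draw $X\sim P$ so that the receiver recovers $X$ with probability at least $1-3/t$.*

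*Proof.* They share independent uniform points $(x_i,u_i)\in\Omega\times[0,1]$. The sender takes the first $i$ with $u_i<P(x_i)$ and sets $X=x_i$, which has law $P$. It sends a shared random hash of $i$.

The receiver lists the indices $i\le t|\Omega|$ with $u_i<t2^aP'(x_i)$. The sender's index has mean $|\Omega|$, and $P(X)/P'(X)$ has mean at most $2^a$. By Markov's inequality, the index is listed except with probability $2/t$. The list has expected size at most $t^22^a$, so another listed index has the same hash with probability at most $1/t$. ∎

## 5 Comparison of Covering Sets

In this section, $K\ge2$ is fixed and $\varepsilon=1/100$. Instances have size at most $H^{C}$, where the constant $C$ is large enough to include those of Theorem 1. Let $R^\star$ be the least number of rounds that suffices in the worst case with success probability $2/3$.

**Corollary 1.** *If $\kappa,\omega\in(0,1/2]$ and $\kappa\omega^2HB\ge1$, then*
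$$1+R^\star=\tilde\Theta\big(1+(\kappa^2\omega H^2/B)^{1/3}\big).$$

*Proof.* The hypothesis gives $\kappa\sqrt{H/B}\le(\kappa^2\omega H^2/B)^{1/3}\le\kappa\omega H$. Apply Theorems 1 and 2. ∎

The set $\mathcal P_\omega$ lies between two natural alternatives. The smaller one is $\{\bar P\}$, the target of QAvg. For this set, Theorem 2 with $\omega=0$ gives $\tilde O(1+\kappa\sqrt{H/B})$ rounds.

The larger one is the contamination set of [4], in which $\mathcal N^s$ is replaced by $\mathcal S$. Let $Q_0$ and $V_0$ be the non-robust optimal values for the discount factor $\gamma(1-\omega)$. Substitution in (1) shows that the robust Q function for this set is $Q_0+\gamma\omega H\min_sV_0(s)$. The non-robust problem has horizon at most $1/\omega$. When $\kappa\le\omega$, Theorem 2 solves it to accuracy $\varepsilon/(2H)$ in $\tilde O(1+\kappa/\sqrt\omega)=\tilde O(1)$ rounds.

For $B=1$, the numbers of rounds are as follows.

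| Set of kernels | $\omega=\kappa\in[H^{-1/3},1/2]$ | Fixed $\omega\in(0,1/2]$, $\kappa=H^{-1/2}$, large $H$ |
|---|---|---|
| $\{\bar P\}$ [2] | $\tilde O(\kappa H^{1/2})$ | $\tilde O(1)$ |
| Covering set $\mathcal P_\omega$ [1] | $\tilde\Theta(\kappa H^{2/3})$ | $\tilde\Theta(H^{1/3})$ |
| Unrestricted contamination [4] | $\tilde O(1)$ | $\tilde O(1)$ |

An unrestricted adversary jumps to a globally worst state, which only shortens the horizon. An adversary confined to neighbors makes a separate comparison at each state, and the detectors of Section 3 are built from these comparisons.

## 6 Conclusions

For a fixed number of agents, $\kappa,\omega\le1/2$ and $\kappa\omega^2HB\ge1$, we determined the round complexity of the robust FRL-EH objective up to logarithmic factors. The lower bound applies to every local update rule, step-size schedule, and compression scheme.

Three questions remain open. Our bounds need not match when $\kappa\omega^2HB<1$. They also differ by a factor $K^{1/3}$ as the number of agents grows. Finally, the matching protocol is not computationally efficient, and it reveals sampled transitions, which the privacy convention of [1] would exclude. We do not know whether a protocol that exchanges only value tables can attain the same rate.
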